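# How good a submatrix can be found in a low-rank matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Let an $m\times n$ matrix $A=UV^T$ be given by factors with $r$ columns. We look for a $k\times k$ submatrix of large volume. For $k=1$ this is the search for the largest element, and for $k=r$ it is the problem behind the `maxvol` algorithm. We give a deterministic algorithm, linear in $m+n$ and polynomial in $r$ and $1/\delta$, that reaches the maximum volume up to a factor $((1+\delta)^2\beta(r/k))^k$. The function $\beta$ is explicit, with $\beta(1)=e$ and $\beta(\kappa)\sim\sqrt{e\kappa}$. We then prove that for every fixed rational ratio $\kappa=r/k\ge1$ and every $\varepsilon>0$, approximation within $(\beta(\kappa)-\varepsilon)^k$ is NP-hard. Thus, unless P = NP, $\beta(\kappa)$ is the exact approximation threshold.

## 1 Introduction

The volume of a submatrix, that is, the modulus of its determinant, is the standard measure of its quality in cross approximation [2]. Goreinov, Oseledets, Savostyanov, Tyrtyshnikov and Zamarashkin [1] treated two search problems for a matrix

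$$A=UV^T,\qquad U\in\mathbb R^{m\times r},\quad V\in\mathbb R^{n\times r}.$$

Their algorithm `maxvol` finds a dominant $r\times r$ submatrix in each factor, with volume within $r^{r/2}$ of the largest one. They also asked whether the largest element of $A$ can be found in time linear in $m+n$, and showed that a dominant submatrix of $A$ gives it up to a factor $r^2$.

These are the two ends, $k=r$ and $k=1$, of one problem: find a $k\times k$ submatrix of maximum volume in a matrix of rank $r$. For $k=r$ the determinant splits, so rows and columns can be chosen separately. For $k<r$ they have to fit each other. How much volume must a fast algorithm lose?

For $k\times k$ submatrices of a tall $n\times k$ matrix, Nikolov [3] obtained the factor $e^{k/2+o(k)}$ and asked whether it is optimal. His method also covers positive semidefinite matrices. NP-hardness of a factor $c^k$, for some $c>1$, is proved in [4, 5]. For general matrices, Anari and Vuong [6] obtained $k^{O(k)}$ by a local search that inspects all $mn$ entries. A factor $2^{O(k)}$ would have consequences in discrepancy theory [7].

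We determine the answer for every fixed ratio $\kappa=r/k$. Put

$$
\beta(\kappa)=\begin{cases}
e^{\,1+c_0(\kappa-1)/2}, & 1\le\kappa\le\kappa_0,\\[2pt]
e\sqrt\kappa\,(1-1/\kappa)^{(\kappa-1)/2}, & \kappa\ge\kappa_0,
\end{cases}\tag{1}
$$

where $\kappa_0=4.92\ldots$ solves $\kappa\log\kappa=2(\kappa-1)$, and $c_0=2/\kappa_0+\log(1-1/\kappa_0)=0.179\ldots$. For example, $\beta(2)\approx2.97$ and $\beta(10)\approx5.35$.

- For all $k\le r$, the factor $((1+\delta)^2\beta(r/k))^k$ is achieved in $(m+n)\,\mathrm{poly}(r/\delta)$ operations (Theorem 1).
- For every fixed rational $\kappa\ge1$, no polynomial algorithm achieves $(\beta(\kappa)-\varepsilon)^k$ unless P = NP (Theorem 2).

The hardness theorem concerns $k$ proportional to $r$. For $k=1$ we prove only a weaker conditional lower bound, in Section 4.

Several ingredients come from earlier work. Weights on both rows and columns appear in the dual description of the factorization norm $\gamma_2$ and in its comparison with determinants [8]. Splitting the spectrum at a level, and rounding by independent sampling, are from [3]. Our weight update is of the kind used for Löwner ellipsoids [9], and the sampling is derandomized as in [3, 10]. Label cover was applied to volumes in [4], and composing it with an expander is the fortification of [11].

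### 1.1 Notation

The rows of $U$ and $V$ are $u_i^T$ and $v_j^T$. We write $A(I,J)$ for a submatrix, $U_I$ for a set of rows of $U$, and $|A|=\max|a_{ij}|$. The $k$-th elementary symmetric function is $e_k$; applied to a matrix, it acts on the eigenvalues. Also $(\nu)_h=\nu(\nu-1)\cdots(\nu-h+1)$. Logarithms are natural, and $0^0=1$.

### 1.2 Definitions and basic lemmas

**Definition 1.** We denote by $\operatorname{vol}_k(A)$ the largest volume of a $k\times k$ submatrix of $A$.

Formula (1) comes from the function

$$\omega(p)=(1-p)\log(1-p)-p\log p,\qquad 0\le p\le1 .$$

It is concave on $[0,1/2]$ and nonpositive on $[1/2,1]$, and its tangent at $1/\kappa_0$ is the line $c_0(1-p)$. Let $\hat\omega$ equal $\omega$ on $[0,1/\kappa_0]$ and equal this line on $[1/\kappa_0,1]$. Then $\hat\omega$ is concave, $\hat\omega\ge\omega$, and

$$2\log\beta(\kappa)=2+\kappa\,\hat\omega(1/\kappa).\tag{2}$$

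In particular $\beta$ is nondecreasing. Until the end of Section 2 we may therefore assume that $U$ and $V$ have full column rank $r\ge k$. Otherwise we first recompress them in $O((m+n)r^2)$ operations; if the rank is below $k$, all volumes vanish.

Take weights $x_i\ge0$, $y_j\ge0$ such that

$$X=\sum_i x_iu_iu_i^T,\qquad Y=\sum_j y_jv_jv_j^T$$

are positive definite. Let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values of $\operatorname{diag}(x)^{1/2}A\operatorname{diag}(y)^{1/2}$. Their squares are the eigenvalues of $XY$.

Write the singular value decomposition $X^{1/2}Y^{1/2}=P\Sigma Q^T$ and put $T=X^{-1/2}P\Sigma^{1/2}$. The factors $UT$ and $VT^{-T}$ represent the same matrix $A$ and have $X=Y=\Sigma$. We call them *balanced*. Choose a level $c>0$ so that the numbers $\pi_l=\min(1,\sigma_l/c)$ sum to $k$, and put

$$d_l=\sigma_l/\pi_l=\max(\sigma_l,c),\qquad D=d_1\cdots d_k=\prod_{l=1}^r d_l^{\pi_l}.$$

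The last equality holds because $\pi_l=1$ whenever $d_l>c$.

**Definition 2.** The *leverage* of a row $(z_1,\dots,z_r)$ of a balanced factor is $\sum_l z_l^2/d_l$. The weights are *$\delta$-dominant* if every row of both balanced factors has leverage at most $1+\delta$.

Dominance is checked on the $m+n$ rows separately, yet it bounds all $k\times k$ minors.

**Lemma 1.** *If the weights are $\delta$-dominant, then $\operatorname{vol}_k(A)\le(1+\delta)^kD$.*

**Proof.** We have $A=\tilde U\operatorname{diag}(d)\tilde V^T$, where the rows of $\tilde U$ and $\tilde V$ have squared length at most $1+\delta$. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,

$$|\det A(I,J)|\le D\,\det(\tilde U_I\tilde U_I^T)^{1/2}\det(\tilde V_J\tilde V_J^T)^{1/2}.$$

Hadamard's inequality finishes the proof. $\square$

In the other direction, any weights yield a submatrix whose volume is comparable to $D$.

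**Lemma 2.** *Let $\sum x_i=\sum y_j=(1+\delta)k$. In a number of operations polynomial in $r$ and in the number of nonzero weights, one can find $I,J$ of size $k$ with*

$$|\det A(I,J)|\ge \frac{D}{(1+\delta)^k\,\beta(r/k)^k}.$$

*If $r\ge\kappa_0k$, then $\beta(r/k)^k$ can be replaced by $\dfrac{r^k}{k!}\dbinom rk^{-1/2}$.*

**Proof.** Draw $k$ rows and $k$ columns independently, with probabilities proportional to $x$ and $y$. By Cauchy–Binet,

$$\mathbb E\det A(I,J)^2=\frac{k!^2}{((1+\delta)k)^{2k}}\;e_k(\sigma_1^2,\dots,\sigma_r^2).\tag{3}$$

We use a theorem of Hoeffding [12, Theorem 5]. If the number of successes in $r$ independent trials has integer mean $k$, then it equals $k$ with probability at least

$$P_0=\binom rk\Big(\frac kr\Big)^k\Big(1-\frac kr\Big)^{r-k}.$$

Adding trials with success probability zero and letting their number grow shows that $P_0\ge e^{-k}k^k/k!$.

For $k<r$, choose $t>0$ so that the probabilities $t\sigma_l^2/(1+t\sigma_l^2)$ sum to $k$. Hoeffding's theorem gives

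$$t^ke_k(\sigma^2)\ge P_0\prod_l(1+t\sigma_l^2).$$

Apply the weighted arithmetic–geometric mean inequality $1+z\ge z^{\pi}\pi^{-\pi}(1-\pi)^{-(1-\pi)}$ to each factor, with $\pi=\pi_l$, and substitute $\sigma_l=\pi_ld_l$. The powers of $t$ cancel. By concavity of $\hat\omega$,

$$e_k(\sigma^2)\ge P_0D^2e^{-\sum_l\omega(\pi_l)}\ge P_0D^2e^{-r\hat\omega(k/r)}.\tag{4}$$

For $k=r$, (4) is an identity.

The first estimate follows from (2)–(4), since $(k!/k^k)^2P_0\ge e^{-2k}$. If $r\ge\kappa_0k$, the right side of (4) equals $D^2\binom rk(k/r)^{2k}$, which gives the second.

To reach the expectation deterministically, fix the draws one at a time without decreasing the conditional expectation. Let $\bar X,\bar Y$ be $X,Y$ divided by $(1+\delta)k$. If $j$ rows $I_0$ have been fixed, the conditional expectation is $(k-j)!\,k!$ times the coefficient of $z^j$ in

$$e_k\big((zU_{I_0}^TU_{I_0}+\bar X)\bar Y\big).$$

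This is computed from characteristic polynomials by interpolation. Once $I$ is fixed, the columns are treated in the same way, with $U_I^TU_I$ in place of $\bar X$. $\square$

## 2 Algorithm for dominant weights

Like `maxvol`, the algorithm looks for a row that violates dominance and makes a rank-one update. It increases the weight of that row.

**Algorithm 1.** *Given: $U$, $V$, $k$ and $\delta\in(0,1]$. Find: a $k\times k$ submatrix of large volume.*

0. Use `maxvol` to find $r\times r$ submatrices with $|UU_\square^{-1}|\le2$ and $|VV_\square^{-1}|\le2$. Let $x^0$ equal $k/r$ on the rows of $U_\square$ and zero elsewhere, and define $y^0$ likewise. Set $x^1=x^0$, $y^1=y^0$, $L=4r^2/(\delta k)$ and $\tau=\delta/(2L)$.
1. Compute all leverages for the weights $x=\delta x^0+x^1$, $y=\delta y^0+y^1$.
2. If some row $i$ of $U$ has leverage above $1+\delta$, add $\tau$ to $x^1_i$, divide $x^1$ by $1+\tau/k$, and go to step 1. Otherwise, if some row of $V$ has leverage above $1+\delta$, update $y^1$ in the same way and go to step 1.
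3. Return the submatrix given by Lemma 2.

Both weight vectors always have sum $(1+\delta)k$.

**Lemma 3.** *Algorithm 1 makes at most $48r^2\delta^{-3}\log(8r^2/\delta)$ updates.*

**Proof.** Consider the potential

$$\Phi=\max\Big\{\sum_l p_l\log(\sigma_l^2/p_l^2):\ 0\le p_l\le1,\ \sum_l p_l=k\Big\}.$$

The expression is concave in $p$, and the first-order conditions show that the maximum is attained at $p=\pi$.

Put $X^0=(\delta k/r)U_\square^TU_\square$. Then $X\succeq X^0$, and every row of $U$ satisfies

$$u^TX^{-1}u\le u^T(X^0)^{-1}u\le L.$$

Hence $X^0\preceq X\preceq2kLX^0$, and similarly for $Y$. Each $\sigma_l^2$ therefore varies by a factor of at most $(2kL)^2$, and $\Phi$ varies by at most $2k\log(8r^2/\delta)$.

Now consider one update, say of a row $z^T$ of $U$, in the current balanced coordinates. The new matrices satisfy

$$Y'=\Sigma,\qquad X'\succeq(\Sigma+\tau zz^T)/(1+\tau/k).$$

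Put $q_j=\sum_{l\le j}z_l^2/\sigma_l$, so that $q_j\le L$. The product of the $j$ largest eigenvalues of $\Sigma^{1/2}X'\Sigma^{1/2}$ is at least its leading $j\times j$ minor. Thus

$$\sum_{l\le j}\log\frac{\sigma_l'^2}{\sigma_l^2}\ge\log(1+\tau q_j)-j\log(1+\tau/k)\ge\frac{\tau q_j}{1+\tau L}-\frac{j\tau}{k}.$$

Multiply by $\pi_j-\pi_{j+1}\ge0$, where $\pi_{r+1}=0$, and sum over $j$. The sum $\sum_j(\pi_j-\pi_{j+1})q_j$ is the leverage of $z$, and $\sum_j(\pi_j-\pi_{j+1})j=k$. Using the old $\pi$ as a trial vector for $\Phi'$, we obtain

$$\Phi'-\Phi\ge\tau\Big(\frac{1+\delta}{1+\delta/2}-1\Big)\ge\frac{\tau\delta}3=\frac{k\delta^3}{24r^2}.$$

Comparison with the range of $\Phi$ proves the lemma. $\square$

**Theorem 1.** *For $1\le k\le r$ and $0<\delta\le1$, Algorithm 1 finds a $k\times k$ submatrix of $A=UV^T$ with*

$$|\det A(I,J)|\ge\frac{\operatorname{vol}_k(A)}{\big((1+\delta)^2\beta(r/k)\big)^k}$$

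*in $O\big((m+n)r^4\delta^{-3}\log(2r/\delta)\big)+\mathrm{poly}(r/\delta)$ operations. If $\operatorname{rank}A=r\ge\kappa_0k$, the denominator can be replaced by $(1+\delta)^{2k}\frac{r^k}{k!}\binom rk^{-1/2}$.*

**Proof.** The final weights are $\delta$-dominant, so the estimates follow from Lemmas 1 and 2.

In step 0, Gaussian elimination with partial pivoting gives a starting submatrix with $|UU_\square^{-1}|\le2^{r-1}$. By Hadamard's inequality its volume is within $2^{O(r^2)}$ of the maximum. So `maxvol` needs $O(r^2)$ volume-doubling swaps, each of cost $O(mr)$. The same holds for $V$.

Step 1 costs $O((m+n)r^2)$, and Lemma 3 bounds the number of its repetitions. It also shows that only $\mathrm{poly}(r/\delta)$ weights are nonzero in step 3. $\square$

As usual, an $r\times r$ singular value decomposition is counted as $O(r^3)$ operations. For rational data the algorithm is also polynomial in the bit model. The weights are rationals of polynomial length, and computing the leverages with error $\delta/8$ changes only the constants in front of $\delta$.

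## 3 Optimality of the factor

We construct matrices that contain an orthogonal $k\times k$ submatrix if a given constraint system is satisfiable. If the system is far from satisfiable, no submatrix is much better than one formed from random unit vectors.

### 3.1 Label cover

An instance of *label cover* is a biregular bipartite multigraph with sides $W,Z$, two alphabets $\mathcal A,\mathcal B$, and a map $f_e:\mathcal A\to\mathcal B$ for each edge. A labeling $(\alpha_w),(\lambda_z)$ satisfies $e=(w,z)$ if $f_e(\alpha_w)=\lambda_z$.

We use the following consequence of the PCP and parallel repetition theorems [13, 14]. For every $\gamma>0$ there are fixed alphabets and degrees for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a fraction $\gamma$ of the edges.

**Definition 3.** Numbers $p_w(\alpha)\ge0$ form a *$K$-bounded system* if the sums $|p_w|=\sum_\alpha p_w(\alpha)$ are at most $K$ and have mean at most $1$ over $W$. For $e=(w,z)$ put

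$$|p_e|=|p_w|,\qquad p_e(\lambda)=\sum_{\alpha:\,f_e(\alpha)=\lambda}p_w(\alpha).$$

An instance is *$\gamma$-sound* if for all $K\ge1$ and all $K$-bounded systems $p,p'$,

$$\mathbb E\,|p_e||p'_{e'}|\le1+\gamma K,\qquad \mathbb E\sum_\lambda p_e(\lambda)p'_{e'}(\lambda)\le\gamma K^2.\tag{5}$$

Here $z$ is uniform in $Z$, and $e,e'$ are independent uniform edges at $z$.

**Lemma 4.** *For every $\gamma\in(0,1)$ there are fixed alphabets and degrees for which it is NP-hard to distinguish satisfiable instances from $\gamma$-sound ones.*

**Proof.** Start from an instance as above. On $W$ take a regular expander of constant degree whose nontrivial normalized eigenvalues have modulus at most $\gamma$. Such multigraphs are constructible in polynomial time [15].

A new label of $w$ lists one old label for each expander edge $w\to w'$. The new edges are the paths $w\to w'\to z$. Each applies the old constraint to the label listed for $w\to w'$. Satisfiability is preserved.

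Given a new labeling, let each $w'$ adopt the label listed on a random incoming expander edge. The expected fraction of satisfied old edges equals the fraction of satisfied new edges. Hence the bound $\gamma$ is preserved too.

Averaging over the new edges maps functions on $W$ to functions on $Z$. It preserves means and has $L^2$-norm at most $\gamma$ on functions of mean zero. The functions $|p_w|$ and $|p'_w|$ have means at most $1$ and mean squares at most $K$. This gives the first inequality in (5).

For the second, label the vertices independently at random. Give $w$ the label $\alpha$ with probability at least $p_w(\alpha)/K$, and give $z$ the label $\lambda$ with probability at least $\mathbb E_{e'}p'_{e'}(\lambda)/K$. The expected satisfied fraction is at most $\gamma$, which is the required bound. $\square$

### 3.2 The matrix

Fix a rational $\kappa\ge1$ and positive integers $b,B$ with $\kappa B$ an integer.

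A *site* is a tuple $s=(z;e_1,\dots,e_{2b})$, where the $e_j$ are edges at $z$, not necessarily distinct. Let $S$ be the number of sites. The *slot* $(s,j)$ belongs to the endpoint of $e_j$ in $W$. It is a *left* slot if $j\le b$ and a *right* slot otherwise. By biregularity, each $w$ has the same number $a$ of left slots and of right slots, and $a|W|=bS$. Put

$$\rho=bB,\qquad \nu=\kappa\rho,\qquad k=\rho S=aB|W|,\qquad r=\nu S=\kappa k.$$

Split $\mathbb R^r$ into blocks $\mathbb R^\nu$, one for each site. For each $s$ and $\lambda\in\mathcal B$ take a matrix $O_{s,\lambda}\in SO(\nu)$. Denote its first $\rho$ columns by $o_{s,\lambda,j,i}$, where $j\le b$ and $i\le B$. We regard them as vectors of $\mathbb R^r$ supported in block $s$.

For each $w$ and $\alpha\in\mathcal A$ form two $r\times aB$ matrices:

- $F_{w,\alpha}$ has the columns $o_{s,\lambda,j,i}$ with $\lambda=f_{e_j}(\alpha)$, for all left slots $(s,j)$ of $w$ and all $i$;
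- $F'_{w,\alpha}$ has the columns $o_{s,\lambda,j,i}$ with $\lambda=f_{e_{b+j}}(\alpha)$, for all right slots $(s,b+j)$ of $w$ and all $i$.

Finally, take $Q_{w,\alpha},Q'_{w,\alpha}\in SO(aB)$ and concatenate:

$$U^T=[F_{w,\alpha}Q_{w,\alpha}]_{w,\alpha},\qquad V^T=[F'_{w,\alpha}Q'_{w,\alpha}]_{w,\alpha},\qquad A=UV^T.\tag{6}$$

The matrices $U^TU$ and $V^TV$ are block diagonal, and each block is a sum of $b|\mathcal A|$ orthogonal projectors. Hence

$$\|A\|_2\le b|\mathcal A|.\tag{7}$$

Suppose that a labeling satisfies all edges, and select the blocks $(w,\alpha_w)$ in both factors. On either side, the corresponding matrices $F$ or $F'$ consist of the same $k$ orthonormal vectors $o_{s,\lambda_z,j,i}$. So the selected submatrix of $A$ is orthogonal. For any choice of $O,Q,Q'$ we get

$$\operatorname{vol}_k(A)\ge1\quad\text{for satisfiable instances.}\tag{8}$$

### 3.3 Minors for random orthogonal blocks

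In this subsection all the matrices $O,Q,Q'$ are independent and Haar distributed. We begin with a single site.

**Lemma 5.** *Let $O_\lambda\in SO(\nu)$ be independent Haar matrices. Let each of $C,C'$ consist of $h$ distinct columns of these matrices, at prescribed positions. Suppose that $C$ and $C'$ have $c$ columns in common, and that together they use $N_\lambda$ columns of $O_\lambda$. Then*

$$\mathbb E\det(C^TC')^2\le\binom\nu h\Big(\frac{h!}{\nu^h}\Big)^2\cdot\frac{\nu^c}{c!}\,\exp\Big(\frac1\nu\sum_\lambda N_\lambda^2\Big).\tag{9}$$

**Proof.** For $h>\nu$ both sides vanish. The signs of the columns do not matter, so we may use Haar measure on $O(\nu)$.

Order the used columns of each $O_\lambda$ as follows: the common ones, then those only in $C$, then those only in $C'$. Realize them as the Q-factor of a $\nu\times N_\lambda$ standard Gaussian matrix. The Q-factor and the entries of the triangular factor are all independent. The off-diagonal entries have mean zero, and the square of the $l$-th diagonal entry is $\chi^2_{\nu-l+1}$.

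Let $G,G'$ consist of the Gaussian columns corresponding to $C,C'$. By our ordering, $G$ is $C$ times a triangular matrix. So $\det(G^TG')$ is $\det(C^TG')$ times the diagonal entries that belong to $C$.

The determinant $\det(C^TG')$ is linear in each column of $G'$, and different columns involve different off-diagonal entries. Averaging $\det(G^TG')$ over all off-diagonal entries therefore gives $\det(C^TC')$ times the product of the diagonal entries, with those of common columns taken twice. Now use Jensen's inequality and the moments $\mathbb E\chi_d^2=d$, $\mathbb E(\chi_d^2)^2=d(d+2)$:

$$\mathbb E\det(G^TG')^2\ge\mathbb E\det(C^TC')^2\prod_\lambda(\nu)_{N_\lambda}(\nu+2)_{c_\lambda}.$$

Here $c_\lambda$ is the number of common columns from $O_\lambda$.

To compute the left side, write $G=[G_0,G_1]$ and $G'=[G_0,G_2]$. Let $\Pi$ project onto the orthogonal complement of the columns of $G_0$. Then $\det(G^TG')=\det(G_0^TG_0)\det(G_1^T\Pi G_2)$, whose second moment is

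$$(\nu)_c(\nu+2)_c\cdot(\nu-c)_{h-c}(h-c)!.$$

Since $(\nu+2)_c\le\prod_\lambda(\nu+2)_{c_\lambda}$, we obtain

$$\mathbb E\det(C^TC')^2\le\frac{(\nu)_h\,(h-c)!}{\prod_\lambda(\nu)_{N_\lambda}}.$$

It remains to use $(h-c)!\le h!/c!$, $\sum N_\lambda=2h-c$ and $(\nu)_N\ge\nu^Ne^{-N^2/\nu}$. The last inequality follows from $-\int_0^y\log(1-t)\,dt\le y^2$ for $0\le y\le1$. $\square$

The factor before the dot in (9) is the value for independent random unit vectors. We now show that soundness makes the remaining factors negligible. It also prevents any gain from concentrating the chosen rows and columns on the same sites.

We say that a statement holds *for suitable parameters* if it holds for all large $b$, then all small $\gamma$, and then all large $B$ with $\kappa B$ an integer. The alphabets and degrees are those of Lemma 4, and none of these choices depends on the instance.

**Lemma 6.** *Fix a rational $\kappa\ge1$, $t\ge1$ and $\varepsilon>0$. For suitable parameters, every $\gamma$-sound instance and all $I,J$ with $|I|=|J|=k'\le k$,*

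$$\mathbb E\det A(I,J)^2\le(e^2t)^{-k'}(1+t/\kappa^2)^r\,e^{\varepsilon k}.$$

**Proof.** Let $\xi\in(0,1)$ be small, and take

$$\theta=(3+\log t)/\xi,\qquad b\ge1/\xi,\qquad K=\kappa b,\qquad \gamma\le\xi e^{-2\theta}K^{-2}.$$

Below, $o(k)$ denotes a quantity whose ratio to $k$ tends to zero as $B\to\infty$, uniformly in the instance and in $I,J$.

Let $I$ contain $aB\,p_w(\alpha)$ indices of the block $(w,\alpha)$, and define $p'$ from $J$ in the same way. All rows of $U$ that belong to $w$ are supported on at most $a$ sites. So the minor vanishes unless $aB|p_w|\le a\nu$, and the same applies to $p'$. We may thus assume that $p$ and $p'$ are $K$-bounded. Note that $K$ does not depend on $\gamma$; this is the reason for using sites in place of the vertices of $Z$.

*Averaging over $Q$ and $Q'$.* The minor is linear in the exterior product $q$ of the selected columns of $Q_{w,\alpha}$. Invariance under signed permutations shows that $\mathbb E\,qq^T$ is a multiple of the identity, and its trace is one. Hence the second moment of the minor is unchanged if the selected columns of $F_{w,\alpha}Q_{w,\alpha}$ are replaced by a uniformly random set of equally many columns of $F_{w,\alpha}$. We do this in every block of both factors.

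Now choose each column of $F_{w,\alpha}$ independently with probability $p_w(\alpha)$, and each column of $F'_{w,\alpha}$ with probability $p'_w(\alpha)$. A binomial variable with integer mean has its mode there. So all blocks receive the prescribed numbers of columns with probability at least

$$(aB+1)^{-2|W||\mathcal A|}=e^{-o(k)},$$

and conditionally on this event the sets are uniform.

Let $C_s,C_s'$ be the columns chosen at site $s$ on the left and on the right. Different sites are orthogonal, so

$$\mathbb E\det A(I,J)^2\le e^{o(k)}\,\mathbb E\Big[1_{\mathcal E}\prod_s\det(C_s^TC_s')^2\Big].\tag{10}$$

Here $\mathcal E$ is the event that $C_s$ and $C_s'$ have equal numbers $h_s$ of columns for every $s$, that $\sum h_s=k'$, and that no column is repeated within a side. The product in (10) is at most $1$, because all columns are unit vectors.

*Exceptional choices.* Let $h_{s,j,\lambda}$ count the columns of $O_{s,\lambda}$ chosen through slot $(s,j)$, with multiplicity. These variables are independent sums of independent indicators. Their means are $\mu_{s,j,\lambda}=Bp_{e_j}(\lambda)$, with $p'$ in place of $p$ for $j>b$. Put

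$$\Delta=\sum_{s,j,\lambda}\big(h_{s,j,\lambda}-e^\theta\mu_{s,j,\lambda}\big)_+ .$$

Each term satisfies

$$\mathbb E\,e^{\theta(h-e^\theta\mu)_+}\le1+e^{\mu(e^\theta-1)-\theta e^\theta\mu}\le2.$$

There are $2bS|\mathcal B|=o(k)$ terms, so $\mathbb P(\Delta>\xi k)\le e^{o(k)-\theta\xi k}$.

Let $c=\sum_sc_s$ count the vectors chosen on both sides. It is a sum of independent indicators, with mean at most $\gamma K^2k$ by (5). Hence

$$\mathbb P(c>\xi k)\le\exp(e^\theta\gamma K^2k-\theta\xi k).$$

For large $B$, both probabilities are at most $e^{(1-\theta\xi)k}=(e^2t)^{-k}$. These choices contribute at most $2(e^2t)^{-k'}$ to the expectation on the right of (10).

*The remaining factors of (9).* Suppose that $\mathcal E$ holds, $\Delta\le\xi k$ and $c\le\xi k$. Put

$$\bar h_{s,j,\lambda}=\min(h_{s,j,\lambda},e^\theta\mu_{s,j,\lambda}),\qquad \bar N_{s,\lambda}=\sum_j\bar h_{s,j,\lambda}.$$

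There are no repetitions, so $\bar h_{s,j,\lambda}\le B$. Distinct slots of a uniform site carry independent uniform edges at a uniform $z$. We separate equal and distinct slots, and apply (5) to the pairs $(p,p)$, $(p,p')$ and $(p',p')$:

$$\sum_{s,\lambda}\bar N_{s,\lambda}^2\le2Bk+e^{2\theta}S(2bB)^2\gamma K^2\le6\xi\rho k.$$

The number $N_{s,\lambda}$ of distinct columns used is at most $\rho$. Hence $N^2\le\bar N^2+2\rho(N-\bar N)_+$ for each $(s,\lambda)$, and

$$\sum_{s,\lambda}N_{s,\lambda}^2\le6\xi\rho k+2\rho\Delta\le8\xi\nu k.$$

Also $\nu^{c_s}/c_s!\le\xi^{-c_s}e^{\xi\nu}$. The product over all sites of the factors after the dot in (9) is therefore at most

$$\exp\big(8\xi k+\xi k\log(1/\xi)+\xi r\big).\tag{11}$$

*The main factor.* The numbers of columns in the matrices $C_s$ and $C_s'$ are all independent. Let $\mu_s,\mu_s'$ be their means, so that $\sum\mu_s=\sum\mu_s'=k'$.

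A sum of independent indicators with mean $\mu$ equals $h$ with probability at most $(e\mu/h)^he^{-\mu}$. For $h\le\nu$ this is at most $e\sqrt\nu\,\mu^he^{-\mu}/h!$. Consequently,

$$
\begin{aligned}
\mathbb E\Big[1_{\mathcal E}\prod_s\binom\nu{h_s}\Big(\frac{h_s!}{\nu^{h_s}}\Big)^2\Big]
&\le(e^2\nu)^Se^{-2k'}\sum_{\sum h_s=k'}\prod_s\binom\nu{h_s}\Big(\frac{\mu_s\mu_s'}{\nu^2}\Big)^{h_s}\\
&\le e^{o(k)}(e^2t)^{-k'}\prod_s\Big(1+\frac{t\mu_s\mu'_s}{\nu^2}\Big)^\nu .
\end{aligned}
$$

By the first inequality in (5), the mean of $\mu_s\mu_s'$ over the sites is at most $(1+\xi)\rho^2$. By concavity of the logarithm, the last product is at most $(1+t/\kappa^2)^re^{\xi r}$.

Apply Lemma 5 at each site in (10), conditionally on the chosen positions. Combine the last estimate with (11), and add the exceptional contribution. For small $\xi$ and large $B$, the extra factors total at most $e^{\varepsilon k}$. $\square$

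### 3.4 From one minor to all minors

Lemma 6 concerns a fixed minor of a random matrix. We need a deterministic matrix in which all minors are small.

**Lemma 7.** *Fix a rational $\kappa\ge1$ and $\varepsilon>0$. For suitable parameters, rational matrices $O,Q,Q'$ in (6) can be chosen in deterministic polynomial time so that every $\gamma$-sound instance gives*

$$\operatorname{vol}_k(A)^2\le\exp\big(-k\,(2+\kappa\,\omega(1/\kappa)-6\varepsilon)\big).$$

**Proof.** Choose $t\ge1$ with

$$\kappa\log(1+t/\kappa^2)-\log t\le-\kappa\,\omega(1/\kappa)+\varepsilon.$$

For $\kappa>1$ one can take $t=\kappa^2/(\kappa-1)$, and for $\kappa=1$ any large $t$. Choose $\eta>0$ with $(1+\eta e\sqrt t)^2\le e^\varepsilon$.

Let $M=A(I,J)$ be of order $k$. The determinant $\det(\eta^2\mathrm{Id}+M^TM)$ is the sum of the squares of all minors of $M$, where those of order $k-j$ have weight $\eta^{2j}$. We have

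$$\sum_j\binom kj^2(\eta^2e^2t)^j\le(1+\eta e\sqrt t)^{2k}.$$

So, for independent Haar blocks, Lemma 6 and Jensen's inequality give

$$\mathbb E\log\det(\eta^2\mathrm{Id}+M^TM)\le-k\,(2+\kappa\,\omega(1/\kappa)-3\varepsilon).\tag{12}$$

Take a polynomial $\varphi$ with $\varphi(0)=0$ that approximates $\log(1+x/\eta^2)$ within $\varepsilon$ on $[0,b^2|\mathcal A|^2]$. It does not depend on $B$. By (7), for any orthogonal blocks,

$$\Big|\log\det(\eta^2\mathrm{Id}+M^TM)-k\log\eta^2-\sum_s\psi_s\Big|\le\varepsilon k,\tag{13}$$

where $\psi_s$ is the trace of the diagonal block $s$ of $\varphi(U_I^TU_I\,V_J^TV_J)$.

Join each site to the owners of its slots. This bipartite graph has bounded degrees. The block $(s,s')$ of $U_I^TU_I$ or $V_J^TV_J$ is a sum over the common neighbours of $s$ and $s'$. It involves only the matrices and selected indices attached to these vertices. Hence $\psi_s$ depends only on the ball of radius $d=2\deg\varphi$ around $s$.

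Colour the graph greedily, with a bounded number of colours, so that distinct vertices at distance at most $2d$ get different colours. For each colour draw one independent Haar family of matrices $O_\lambda,Q_\alpha,Q'_\alpha$, and use it at all vertices of that colour. Inside each ball the matrices remain independent, so $\mathbb E\psi_s$ is unchanged.

As a function of these families, $\psi_s$ is specified by two pieces of data:

- the coloured ball, with its maps $f_e$ and the positions of its slots, for which the number of possibilities is bounded independently of $B$ and of the instance;
- the parts of $I$ and $J$ inside the ball, for which there are $2^{O(B)}$ possibilities.

Thus only $2^{O(B)}$ functions occur, over all instances, all sites and all $I,J$.

Each of these functions is a fixed linear combination of boundedly many traces. Each trace is of a product of boundedly many matrices of order $O(B)$ and norm at most $1$. Every factor is either fixed, or one of the random matrices, or its transpose. So each function is $O(\sqrt B)$-Lipschitz in the Frobenius norm.

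We now use concentration of measure [16, Theorem 5.17]. On a product of groups $SO(n_i)$ with all $n_i\ge B$, an $L$-Lipschitz function exceeds its mean by $u$ or more with probability at most $\exp(-(B-2)u^2/(24L^2))$. For $u=\varepsilon\rho$ this is $\exp(-\Omega(B^2))$. For large $B$, a union bound gives one choice of the families for which all our functions satisfy

$$\psi<\mathbb E\psi+\varepsilon\rho.\tag{14}$$

These are finitely many strict inequalities, and rational matrices are dense in $SO(n)$ by the Cayley transform. So the families can be taken rational. They form a finite table, independent of the instance, which we build into the reduction.

Sum (14) over the sites. Apply (13) both to the chosen blocks and to independent Haar blocks, and then use (12). For every $I,J$ we get

$$\log(\det M)^2\le\log\det(\eta^2\mathrm{Id}+M^TM)\le-k\,(2+\kappa\,\omega(1/\kappa)-6\varepsilon).\qquad\square$$

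**Theorem 2.** *Fix a rational $\kappa\ge1$ and $\varepsilon\in(0,1)$. Given $k$ and rational matrices $U,V$ with $r=\kappa k$ columns, it is NP-hard to approximate $\operatorname{vol}_k(UV^T)$ within a factor $(\beta(\kappa)-\varepsilon)^k$.*

**Proof.** If $\kappa=1$ or $\kappa\ge\kappa_0$, then $\omega(1/\kappa)=\hat\omega(1/\kappa)$. The claim follows from (2), (8) and Lemmas 4 and 7.

Let $1<\kappa<\kappa_0$. Take a rational $\kappa'>\kappa$ close to $\kappa_0$. Apply Lemma 7 twice, with a small accuracy parameter $\varepsilon'$ and with the same $b$, $\gamma$ and instance. This gives a matrix $A_1$ with order parameter $k_1$ and ratio $1$, and a matrix $A_2$ with order parameter $k_2$ and ratio $\kappa'$. Choose the two values of $B$ so that

$$\frac{k_2}{k}=\frac{\kappa-1}{\kappa'-1},\qquad k=k_1+k_2.$$

Put

$$A=\begin{bmatrix}HA_1&0\\0&A_2\end{bmatrix},\qquad H=\lceil b|\mathcal A|\,\beta(\kappa)\rceil^k.$$

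Its factors have $k_1+\kappa'k_2=\kappa k$ columns and entries of polynomial length.

For a satisfiable instance, $\operatorname{vol}_k(A)\ge H^{k_1}$.

Now let the instance be $\gamma$-sound. A nonzero minor of $A$ takes equally many rows and columns from the first block, and at most $k_1$ of them. If it takes fewer than $k_1$, then by (7) its modulus is at most $H^{k_1}\beta(\kappa)^{-k}$. If it takes exactly $k_1$, then by Lemma 7 its square is at most

$$H^{2k_1}\exp\Big(-k\Big(2+(\kappa-1)\frac{\omega(1/\kappa')}{1-1/\kappa'}-6\varepsilon'\Big)\Big).$$

As $\kappa'\to\kappa_0$, the fraction tends to $c_0$. This gives the first line of (1). $\square$

Two special cases relate to the work cited in the introduction. For $\kappa=1$ we have $\operatorname{vol}_k(UV^T)=\operatorname{vol}_k(U)\operatorname{vol}_k(V)$, so the base $\sqrt e$ of [3] for tall matrices cannot be lowered unless P = NP. Since $\beta$ is unbounded, under the same assumption no factor $2^{O(k)}$ is achievable for general matrices.

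## 4 Search for the largest element

For $k=1$ and rank $r\ge5$, Theorem 1 finds an element with

$$|a_{ij}|\ge\frac{|A|}{(1+\delta)^2\sqrt r}$$

in time linear in $m+n$. This is the factor that John's ellipsoid theorem also gives, against $r^2$ in [1].

NP-hardness cannot apply here, since all entries can be listed. However, fingerprinting by primes shows that a much better factor in linear time would speed up *Hopcroft's problem*: given $n$ points and $n$ lines in the plane, decide whether some point lies on some line. The best bound known to us for that problem is $O(n^{4/3})$ [17]. Lower bounds for the largest element that are based on satisfiability are given in [18].

**Theorem 3.** *Let $0<\varepsilon<1/3$ and $\tau\ge1$. Suppose that for $n\times r$ factors with entries $0$ and $1$, the number $|UV^T|$ can be approximated within $r^{1/3-\varepsilon}$ in time $n^\tau r^{O(1)}$. Then Hopcroft's problem for points $(x,y)$ and lines $y=ax+b$ with $\ell$-bit integer data can be solved in time $n^\tau\ell^{O(1)}$.*

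**Proof.** Index the columns of the factors by triples $(p,x',y')$, where $p$ is a prime in $(Q,2Q]$ and $x',y'$ are residues modulo $p$. Thus $r\le4Q^3$.

The row of $U$ for a line marks the triples with $y'\equiv ax'+b$. The row of $V$ for a point marks the triples with $x'\equiv x$ and $y'\equiv y$. The corresponding entry of $UV^T$ counts the primes in $(Q,2Q]$ that divide $ax+b-y$.

This count is $\Omega(Q/\log Q)$ for an incident pair and $O(\ell/\log Q)$ for any other pair. The ratio is $\Omega(Q/\ell)$, which exceeds $r^{1/3-\varepsilon}$ when $Q$ is a large constant times $\ell^{1/(3\varepsilon)}$. $\square$

## 5 Conclusion and future work

For every fixed rational ratio $\kappa$ of rank to submatrix order, the maximum volume can be approximated with any base above $\beta(\kappa)$ in time linear in $m+n$. No base below $\beta(\kappa)$ is achievable in polynomial time unless P = NP. The algorithm also returns the upper bound of Lemma 1, which could be used in branch-and-bound methods.

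Three questions remain. Theorem 2 does not give the threshold when $r/k$ grows, and for very small $k$ the bound of [6] is better than ours if all entries may be read. For the largest element in linear time, Theorems 1 and 3 leave the exponents between $1/3$ and $1/2$ undecided. Finally, the step size in Algorithm 1 was chosen to keep the proof short, and its practical behaviour has not been tested.
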